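# Recognizable subsets and the frequentist local false discovery rate under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The frequentist local false discovery rate (lfdr) is the probability that a statistic observed at $t$ belongs to a true null, when the hypotheses are fixed. It ignores the other statistics, although the analyst has seen them. The probability that conditions on all the order statistics is known to be close to the lfdr in certain independent models. We compare the two, in finite samples, for an arbitrary joint density. For $m$ p-values, their worst-case mean squared difference is of order $\min\{1,(\Lambda^2\mathcal I/m^2)^{1/3}\}$, where $\Lambda$ bounds the pairwise dependence and $\mathcal I$ bounds the Fisher information per coordinate. This gives a Hannan–Robbins theorem without independence. For Gaussian z-scores we bound the difference simultaneously for all hypotheses, and characterize when it vanishes. Finally, suppose the unknown correlation matrix has eigenvalues in $[\sigma^2,m^\gamma]$. If $\gamma<\sigma^2$, the recognizable FDR of the unmodified support line procedure is $\bar\pi_0\alpha+o(1)$, uniformly over all mean vectors. If $\gamma>\sigma^2$, this conclusion fails.

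## 1 Introduction

Imagine a screen of ten thousand genes in which the gene we care about has a z-score of 3.5. We are told, correctly, that one in ten of the z-scores landing near 3.5 comes from a true null. May we quote 10% for our gene? Fisher (1956) held that a frequency applies to an individual case only if the case belongs to no *recognizable subset* with a different frequency. The other 9,999 z-scores offer many such subsets. Ours might have an unusually close neighbor, precede a long gap, or sit in a histogram that is too wide.

The figure of 10% is the frequentist lfdr of Xiang, Soloff and Fithian (2022), a fixed-effects version of the posterior probability of Efron et al. (2001). It depends only on marginal distributions, so it can be defined without a model for the dependence. Their paper also uses a second quantity: the probability that the $j$th smallest statistic is null, given all the order statistics. This quantity defines their recognizable false discovery rate (RFDR), and it determines the best procedure that treats the hypotheses symmetrically (see also Weinstein, 2021). The lfdr meets Fisher's requirement when the two quantities agree.

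For independent data, such comparisons go back to Hannan and Robbins (1955). They were developed by Greenshtein and Ritov (2009), Han and Niles-Weed (2024) and Liang and Han (2025), and by Xiang et al. (2026) for the lfdr. We know of no such theorem for general dependent data.

Dependence is also an obstacle for error control. The support line (SL) procedure of Soloff et al. (2024) has RFDR exactly $\bar\pi_0\alpha$ under independence and monotonicity, and Xiang et al. (2022) remark that their proof does not seem to extend to dependent p-values. Li et al. (2027) show that under positive regression dependence its last rejection can be false with probability tending to one. Zhang et al. (2026) handle arbitrary dependence with a different procedure, based on closed testing. Zhu et al. (2026) bound the marginal lfdr at the SL threshold under weak dependence, which leaves open whether that number is the null probability of the rejection made there.

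This paper addresses both questions. Our main inequality says that the order statistics can improve on the lfdr in only two ways: through fluctuations of the histogram, or through roughness of the joint density on a scale finer than the bins.

### 1.1 Example: three experiments with the same lfdr

Let half of $m$ z-scores be $N(0,1)$ nulls, and the rest $N(2,1)$. This fixes the lfdr. Consider three joint Gaussian laws.

*Twins.* The nulls form pairs with correlation $1-m^{-6}$, and all other correlations vanish. Twins differ by about $m^{-3}$, while the closest unrelated pair differs by about $m^{-2}$. Every null can therefore be read off the sorted list, although each statistic depends on at most one other.

*A common factor.* All correlations equal $1/2$. The whole histogram is shifted by a random amount, which we can see, and the null probability at 3.5 changes with it.

*Long memory.* The correlations are $\frac12(1+|i-k|)^{-d}$ for $i\ne k$, with $0<d<1$. Every pair is dependent, and the correlations are not summable. Even so, we will see that conditioning on the order statistics changes the lfdr by only $O(m^{-d}\log^2m)$ in mean square. If $d>1/2$, SL is asymptotically exact whatever the means are.

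### 1.2 Outline of the paper

Section 2 gives the comparison for arbitrary joint densities and shows that it is sharp. Section 2.1 draws the consequence for compound decisions, and Section 2.2 gives bounds that hold for all hypotheses at once. Section 3 applies these results to correlated z-scores and to SL. Section 4 is a discussion, and Appendix A contains the remaining proofs.

## 2 The lfdr given all the order statistics

Fix $H_1,\dots,H_m\in\{0,1\}$. Let $y_i=1-H_i$ indicate a true null, and let $\bar\pi_0=\frac1m\sum_iy_i$. Suppose $X=(X_1,\dots,X_m)$ has density $f$ on $\mathcal X^m$, where $\mathcal X$ is an interval, with marginals $f^{(i)}$. Define

$$n_0=\sum_{i:H_i=0}f^{(i)},\qquad n_1=\sum_{i:H_i=1}f^{(i)},\qquad n=n_0+n_1,\qquad \mathrm{lfdr}(t)=\frac{n_0(t)}{n(t)}.$$

Let $P_m$ be the empirical distribution, and let $H_{(j)}$ be the hypothesis attached to $X_{(j)}$. The *recognizable null probabilities* are

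$$r_{(j)}=\mathbb P(H_{(j)}=0\mid P_m).$$

We write $r_i$ for the value at the rank of $X_i$, and study

$$\Delta=\frac1m\,\mathbb E\sum_{i=1}^m\big(r_i-\mathrm{lfdr}(X_i)\big)^2 .$$

Call $(u_1,\dots,u_m)$ *equivariant* if $u_i=u(X_i,P_m)$, and *separable* if $u_i=u(X_i)$. By the definition of $r$,

$$\mathbb E\sum_i(y_i-r_i)u_i=0\quad\text{for every square-integrable equivariant }u. \tag{1}$$

Thus $r$ is the orthogonal projection of $y$ onto the equivariant rules. Likewise the lfdr is the projection of $y$, and hence of $r$, onto the separable rules. Cauchy–Schwarz gives

$$\Big(\mathbb E\sum_i\big(y_i-\mathrm{lfdr}(X_i)\big)u_i\Big)^2\le m\Delta\cdot\mathbb E\sum_iu_i^2 . \tag{2}$$

In particular, for any subset $S$ selected from the order statistics, summing the lfdr over $S$ predicts its number of nulls with bias at most $(m\Delta\,\mathbb E|S|)^{1/2}$.

Two features of the joint law will matter. The first is the smallest number $\Lambda\in[1,m]$ such that

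$$\operatorname{Var}\sum_i\varphi_i(X_i)\le\Lambda\sum_i\operatorname{Var}\varphi_i(X_i)\quad\text{for all bounded }\varphi_1,\dots,\varphi_m .$$

It depends only on bivariate marginals, and $m/\Lambda$ acts as an effective sample size. The second is the Fisher information per coordinate,

$$\mathcal I=\frac4m\int_{\mathcal X^m}\|\nabla\sqrt f\|^2 .$$

We impose no boundary condition, and set $\mathcal I=\infty$ if $\sqrt f$ has no square-integrable weak gradient. For a Gaussian vector with unit variances and correlation matrix $\Sigma$, we have $\Lambda=\lambda_{\max}(\Sigma)$ (Guo and Zhang, 2022), and $\mathcal I=\operatorname{tr}(\Sigma^{-1})/m$ is the average variance inflation factor.

For an interval $B$, let $N_B$ count the statistics in $B$, and let $V_B$ count the nulls among them.

**Theorem 2.1.** *Let $X$ have any joint density. Partition $\mathcal X$ into intervals $B$ of length at most $h$, and let $\bar r_B=\mathbb E(V_B\mid P_m)/N_B$. Then*

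$$\frac1m\,\mathbb E\sum_B\sum_{i:X_i\in B}(r_i-\bar r_B)^2\le\frac{h^2\mathcal I}{\pi^2}, \tag{3}$$

*and*

$$\Delta\le\frac{h^2\mathcal I}{\pi^2}+\frac1m\sum_B\min\{3\Lambda,\ 2\,\mathbb EV_B\}. \tag{4}$$

*Proof.* Let $a_{ik}=1/N_B$ if $X_i$ and $X_k$ lie in the same bin $B$, and $a_{ik}=0$ otherwise. Let $Q$ be $m$ times the left side of (3). The deviations $r_i-\bar r_B$ are equivariant and sum to zero within each bin. So (1) gives

$$Q=\sum_{i<k}\mathbb E\,a_{ik}(r_i-r_k)^2=\sum_{i<k}(y_i-y_k)\,\mathbb E\,a_{ik}(r_i-r_k).$$

Put $\psi=\sqrt f$, and let $\psi^{ik}$ be $\psi$ with arguments $i$ and $k$ exchanged. This exchange preserves $a_{ik}$ and changes the sign of $r_i-r_k$. Hence

$$\begin{aligned}|\mathbb E\,a_{ik}(r_i-r_k)|&=\frac12\Big|\int a_{ik}(r_i-r_k)(\psi+\psi^{ik})(\psi-\psi^{ik})\Big|\\&\le\big(\mathbb E\,a_{ik}(r_i-r_k)^2\big)^{1/2}\Big(\int a_{ik}(\psi-\psi^{ik})^2\Big)^{1/2}.\end{aligned}$$

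Summing and applying Cauchy–Schwarz again yields $Q\le\sum_{i<k}\int a_{ik}(\psi-\psi^{ik})^2$.

Fix all coordinates except $i$ and $k$. On each square $B\times B$ the weight $a_{ik}$ is constant, and $\psi$ and $\psi^{ik}$ have the same average $\bar\psi$. The Poincaré inequality on the square gives

$$\int_{B\times B}(\psi-\psi^{ik})^2\le4\int_{B\times B}(\psi-\bar\psi)^2\le\frac{4h^2}{\pi^2}\int_{B\times B}\big\{(\partial_i\psi)^2+(\partial_k\psi)^2\big\}.$$

Since $\sum_{k\ne i}a_{ik}\le1$, this proves (3).

For (4), let $\nu_B=\mathbb EN_B$, $\ell_B=\mathbb EV_B/\nu_B$ and $T_B=V_B-\ell_BN_B$. Reporting $\ell_B$ on $B$ is a separable rule. The projection property and Jensen's inequality therefore give

$$m\Delta\le Q+\sum_B\mathbb E\,N_B(\bar r_B-\ell_B)^2\le Q+\sum_B\mathbb E\frac{T_B^2}{N_B},$$

where empty bins contribute zero. Note that $|T_B|\le N_B$. Considering whether or not $N_B\ge\nu_B/2$, we find

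$$\frac{T_B^2}{N_B}\le\frac{2T_B^2+2(N_B-\nu_B)^2}{\nu_B}.$$

Here $\mathbb ET_B=0$, $\operatorname{Var}T_B\le\Lambda\nu_B/4$ and $\operatorname{Var}N_B\le\Lambda\nu_B$, so the expectation is at most $3\Lambda$. Also $T_B^2/N_B\le V_B+\ell_BN_B$, which has mean $2\mathbb EV_B$. □

Inequality (3) does not involve $\Lambda$. However strong the correlations, an oracle who knows $f$ and sees the order statistics can do little better than estimate the false discovery proportion in each bin of width $h\ll\mathcal I^{-1/2}$.

Optimizing (4) over $h$ gives the exact worst-case order, even when the marginals satisfy the usual assumptions.

**Theorem 2.2.** *Let $m\ge4$, $2\le\Lambda_0\le m$ and $\mathcal I_0\ge1$. Consider all configurations on $[0,1]^m$ with uniform null marginals, non-increasing alternative marginals, $\Lambda\le\Lambda_0$ and $\mathcal I\le\mathcal I_0$. For a universal $c>0$,*

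$$c\,\varepsilon\le\sup\Delta\le7\varepsilon,\qquad\varepsilon=\min\Big\{1,\Big(\frac{\Lambda_0^2\,\mathcal I_0}{m^2}\Big)^{1/3}\Big\}.$$

So $\Delta\to0$ uniformly over this class if and only if $\sqrt{\mathcal I_0}=o(m/\Lambda_0)$. The joint density must be smooth at the spacing of $m/\Lambda_0$ independent points.

For z-scores with standard normal null marginals and $\mathcal I\ge1$, put $\varepsilon=(\Lambda^2\mathcal I/m^2)^{1/3}$ and $h=(\varepsilon/\mathcal I)^{1/2}$. In (4), use $3\Lambda$ for the bins meeting $\{|z|\le\sqrt{2\log(1/\varepsilon)}\}$ and $2\mathbb EV_B$ for the others. When $\varepsilon\le1/2$, this gives

$$\Delta\le C\varepsilon\sqrt{\log(1/\varepsilon)}. \tag{5}$$

### 2.1 Compound decisions without independence

Suppose a false rejection costs $1-\alpha$, a missed discovery costs $\alpha$, and losses are averaged over the $m$ tests.

**Corollary 2.1.** *The risk of the separable rule $d_i^*=1\{\mathrm{lfdr}(X_i)\le\alpha\}$ exceeds that of any equivariant rule $d$ by at most $\sqrt\Delta$.*

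*Proof.* By (1), the excess is $\frac1m\mathbb E\sum_i(r_i-\alpha)(d_i^*-d_i)$. Since $(\mathrm{lfdr}(X_i)-\alpha)(d_i^*-d_i)\le0$, each summand is at most $|r_i-\mathrm{lfdr}(X_i)|$. □

The competing rule may be built with full knowledge of the joint law.

Theorem 2.1 also applies to estimation. Its proof works for arbitrary parameters $y_i\in[0,1]$, with $r_{(j)}=\mathbb E(y_{(j)}\mid P_m)$, $n_0=\sum_iy_if^{(i)}$ and $V_B=\sum_iy_i1\{X_i\in B\}$. Then $\Delta$ is exactly the difference in mean squared error between the best separable and the best equivariant estimators.

### 2.2 All hypotheses at once

The RFDR is a maximum over rejections, so an average bound is not enough to control it. For pointwise bounds we use an exact identity.

Let $\mu$ be an auxiliary random element, possibly constant, and let $f_\mu$ be the conditional density of $X$. Write $x^{k\leftarrow t}$ for $x$ with its $k$th coordinate replaced by $t$. Choose probability densities $\kappa_t$ such that $f_\mu(x)>0$ whenever $\kappa_t(x_k)f_\mu(x^{k\leftarrow t})>0$. Set

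$$U_k(t)=\kappa_t(X_k)\frac{f_\mu(X^{k\leftarrow t})}{f_\mu(X)},\qquad\hat n_s(t)=\sum_{k:H_k=s}U_k(t),\qquad D(t)=\max_{s=0,1}|\hat n_s(t)-n_s(t)|.$$

This is the importance-weighted density estimator of Chen (1994), and $\mathbb EU_k(t)=f^{(k)}(t)$ for any bandwidth. Its error bounds what can be recognized.

**Lemma 2.1.** *For every rank $j$,*

$$\mathbb E\big[y_{(j)}\,\hat n_1(X_{(j)})\mid P_m\big]=\mathbb E\big[(1-y_{(j)})\,\hat n_0(X_{(j)})\mid P_m\big].$$

*Consequently,*

$$n(X_{(j)})\,\big|r_{(j)}-\mathrm{lfdr}(X_{(j)})\big|\le\mathbb E\big[D(X_{(j)})\mid P_m\big]. \tag{6}$$

*Proof.* For $i\ne k$ and $u\ge0$,

$$\mathbb E\,u(X_i,P_m)U_k(X_i)=\mathbb E\int u(x_i,P_m(x))\,\kappa_{x_i}(x_k)\,f_\mu(x^{k\leftarrow x_i})\,dx .$$

The argument of $f_\mu$ has the same value in positions $i$ and $k$. Renaming the variables $x_i$ and $x_k$ therefore turns the right side into $\mathbb E\,u(X_k,P_m)U_i(X_k)$. Sum over null $i$ and non-null $k$, with $u$ supported on rank $j$, to obtain the identity. Then (6) follows from $n\cdot(r-\mathrm{lfdr})=r\,n_1-(1-r)\,n_0$. □

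**Theorem 2.3.** *Let $m\ge2$. There is a universal $C$ such that each of the following holds with probability at least $1-m^{-2}$, simultaneously for all $i$.*

*(a) Let $Z\sim N(\theta,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix and the labels $H_i$ are arbitrary. For $X=Z$, and also for $X=(|Z_1|,\dots,|Z_m|)$,*

$$\big(r_i-\mathrm{lfdr}(X_i)\big)^2\le\frac{C\lambda_{\max}\log^{3/2}m}{\sqrt{\lambda_{\min}}\;n(X_i)}.$$

*(b) For independent p-values with uniform nulls and arbitrary non-increasing alternative densities,*

$$\big(r_i-\mathrm{lfdr}(p_i)\big)^2\le\frac{C\log m}{p_i\,n(p_i)}.$$

Part (b) covers the monotone model of Xiang et al. (2022). The alternative densities may be distinct, discontinuous and unbounded.

## 3 Applications to correlated z-scores

In this section $Z\sim N(\theta,\Sigma)$, where $\Sigma$ is a nonsingular correlation matrix, and $H_i=1\{\theta_i\ne0\}$.

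### 3.1 When is there nothing to recognize?

The following result applies to each individual $\Sigma$, with $X=Z$.

**Theorem 3.1.** *For $m\ge3$ and universal constants $c,C>0$,*

$$\frac{c\,\lambda_{\max}}{m\log(em/\lambda_{\max})}\le\sup_{\theta\in\mathbb R^m}\Delta\le\frac{C\lambda_{\max}\log^2m}{m\sqrt{\lambda_{\min}}}.$$

*Along any sequence with $\operatorname{tr}(\Sigma^{-1})=O(m)$, we have $\sup_\theta\Delta\to0$ if and only if $m^{-2}\sum_{i,k}\Sigma_{ik}^2\to0$.*

When $\lambda_{\min}$ is bounded below, the worst discrepancy is therefore $\lambda_{\max}/m$ up to logarithms.

### 3.2 The least promising rejection

Let $p_i=2\bar\Phi(|Z_i|)$, where $\bar\Phi=1-\Phi$, and let $p_{(0)}=0$. SL rejects the $R$ smallest p-values, where $R$ maximizes $\alpha k/m-p_{(k)}$ over $0\le k\le m$. With ranks and $P_m$ now referring to the p-values, its recognizable and boundary false discovery rates are

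$$\mathrm{RFDR}=\mathbb E\max_{j\le R}r_{(j)},\qquad\mathrm{bFDR}=\mathbb P(R\ge1,\ H_{(R)}=0).$$

An empty maximum is zero. When $\Sigma=I$, both equal $\bar\pi_0\alpha$ (Xiang et al., 2022, Theorem 2.3).

**Theorem 3.2.** *Fix $\alpha,\sigma^2,\gamma\in(0,1)$. Let $\mathcal C_m$ be the set of $m\times m$ correlation matrices with all eigenvalues in $[\sigma^2,m^\gamma]$. If $\gamma<\sigma^2$, then*

$$\lim_{m\to\infty}\ \sup_{\Sigma\in\mathcal C_m}\ \sup_{\theta\in\mathbb R^m}\big|\mathrm{RFDR}-\bar\pi_0\alpha\big|=0,$$

*and the same holds for the bFDR. If $\gamma>\sigma^2$, there are $\Sigma_m\in\mathcal C_m$ for which $\mathrm{RFDR}\to0$ at $\theta=0$, so the conclusion fails.*

The procedure uses no information about $\Sigma$, and the correlations may have either sign. There is no condition on the number or strength of the signals. In particular the threshold may be of order $1/m$, where too few p-values are nearby for local averaging. Wei (2026) studies uniformity questions of this kind for the ordinary FDR of the Benjamini–Hochberg procedure.

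The exponent has a simple origin. Write $Z$ as a correlated part plus independent noise of variance $\sigma^2$. The nulls that reach the Bonferroni scale are drawn from about $m^{\sigma^2}$ coordinates whose correlated part is large. Clusters of size $m^\gamma$ average out among these coordinates when $\gamma<\sigma^2$. The same mechanism drives the phase transition in the random energy model of Derrida (1981).

## 4 Discussion

We can now answer the question about the gene with z-score 3.5. For well-conditioned Gaussian data, 10% remains the null probability given the whole sorted list, provided that the intensity $n(3.5)$ is large compared with $\lambda_{\max}\log^{3/2}m$.

### 4.1 The empirical null

Efron (2007) showed that correlation changes the realized null histogram, and argued for conditioning on that change. Inequality (3) is a converse. When $\mathcal I$ is moderate, adjusting the null counts in the histogram is essentially the only correction available to a symmetric analysis. Procedures that use the indices, for example to exploit a known neighborhood structure, can gain more (Sun and Cai, 2009).

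### 4.2 Towards finite-sample control

Theorem 3.2 is asymptotic, and our proof gives a slow rate. Its converse shows that SL can become conservative when $\gamma>\sigma^2$. We have not determined how far the one-sided bound $\mathrm{RFDR}\le\alpha+o(1)$ extends beyond that point.

## A Proofs

Throughout, $L=\log m$, $\phi_\sigma$ is the $N(0,\sigma^2)$ density, and $\phi=\phi_1$. For $0<\sigma^2\le\lambda_{\min}$ with $\rho:=1-\sigma^2>0$, we use the decomposition

$$Z=\mu+\sigma W,\qquad\mu\sim N(\theta,\Sigma-\sigma^2I)\ \text{ independent of }\ W\sim N(0,I). \tag{7}$$

**Proof of Theorem 2.2.** Suppose $\Lambda_0^2\mathcal I_0>m^2$. Then the upper bound is trivial, and for the lower bound we may reduce $\mathcal I_0$ to $m^2/\Lambda_0^2\ge1$. So assume $\Lambda_0^2\mathcal I_0\le m^2$. Let $K_0=(m\mathcal I_0/\Lambda_0)^{1/3}\ge1$ and $K=\lceil K_0\rceil\le2K_0$. Then

$$\varepsilon=\mathcal I_0/K_0^2=\Lambda_0K_0/m,$$

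and (4) with $K$ equal bins gives $\Delta\le(\pi^{-2}+6)\varepsilon$.

For the lower bound, let $\varphi_l(t)=\cos(2\pi Kt)-\cos(4\pi Kt)$ on the $l$th bin, and $\varphi_l=0$ elsewhere. This function is continuous and orthogonal to affine functions, with $\int\varphi_l^2=1/K$. Let $a^2=c_0\varepsilon$ for a small universal $c_0$, and draw independent uniform signs $\xi_1,\dots,\xi_K$. Given the signs, draw all p-values independently:

- $m_0=\lceil m/2\rceil$ nulls from the density $1+a\sum_l\xi_l\varphi_l$;
- the alternatives from the density $5/4-t/2$.

The null marginals are uniform, and $1-\mathrm{lfdr}\ge1/3$.

Given the signs, each null has Fisher information at most $2a^2(6\pi K)^2\le\mathcal I_0$, and each alternative at most $1/3$. Fisher information is convex in the density, so $\mathcal I\le\mathcal I_0$. For distinct nulls $i,k$ and centered functions $v,w$,

$$\operatorname{Cov}\big(v(X_i),w(X_k)\big)=a^2\sum_l\langle v,\varphi_l\rangle\langle w,\varphi_l\rangle\le\frac{a^2}K\|v\|_2\|w\|_2 .$$

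Hence $\Lambda\le1+ma^2/K\le1+c_0\Lambda_0\le\Lambda_0$.

Apply (2) with $u_i=\sum_l\varphi_l(X_i)\sum_{k\ne i}\varphi_l(X_k)$. Pairs involving an alternative are independent, and $\mathbb E\varphi_l(X_k)=0$ for every $k$. So only pairs of nulls contribute, and

$$\mathbb E\sum_i\big(y_i-\mathrm{lfdr}(X_i)\big)u_i\ge\frac{m_0(m_0-1)a^2}{3K}.$$

Conditioning on the signs gives $\mathbb Eu_i^2\le2(2m/K+m^2a^2/K^2)$. This is at most $Cm^2a^2/K^2$, because $ma^2/K\ge c_0$. Thus $\Delta\ge ca^2$. □

**Proof of Theorem 2.3.** (a) Since $n\le m$, the claim is trivial if $m$ is bounded or $\lambda_{\min}<m^{-2}$. Otherwise use (7) with $\sigma^2=\lambda_{\min}/2$. Put $h=\sigma/\sqrt L$ and $\omega=\lambda_{\max}L/h$, and let $\kappa_t$ be the symmetric triangular density on $[t,t+h]$.

Let $q_k$ be the density of $X_k$ given $\mu$, so that $U_k(t)=\kappa_t(X_k)q_k(t)/q_k(X_k)$. Take $a_k=\mu_k$ or $a_k=|\mu_k|$, according to the choice of $X$. On $\mathcal X$ we have $\phi_\sigma(x-a_k)\le q_k(x)\le2\phi_\sigma(x-a_k)$. Also $|X_k-a_k|\le\sigma|W_k|$. Therefore

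$$\sup_tU_k(t)\le\frac4h\exp\big(|W_k|/\sqrt L\big). \tag{8}$$

Let $\tilde U_k=U_k1\{|W_k|\le8\sqrt L\}$. It is bounded by $C/h$, and (8) gives $\sum_k\mathbb E\sup_t(U_k-\tilde U_k)\le1$. It is $m^C$-Lipschitz in $t$, because $q_k(X_k)\ge cm^{-32}$ on the truncation event.

Let $\mathcal T$ be the set of points of $\mathcal X$ within $8\sqrt L$ of some $\pm\theta_k$. For any fixed $C'$, it has an $m^{-C'}$-net of size polynomial in $m$. Apply Lemma A.1 to the null and non-null sums of the $\tilde U_k$ on such a net. We obtain an event $\mathcal E$, of probability at least $1-m^{-30}$, on which every $X_i$ lies in $\mathcal T$ and

$$D(t)\le C\big(\sqrt{\omega n(t)}+\omega\big)\quad\text{for all }t\in\mathcal T .$$

By (8), $\|\sup_tD(t)\|_2\le m^3$. Cauchy–Schwarz and Markov's inequality show that $\mathbb E[1_{\mathcal E^c}\sup_tD(t)\mid P_m]\le1$ with probability at least $1-m^{-2}$. In that case (6) gives, for all $i$,

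$$n(X_i)\,|r_i-\mathrm{lfdr}(X_i)|\le C\big(\sqrt{\omega n(X_i)}+\omega\big).$$

This proves the claim when $n(X_i)\ge\omega$, and the claim is trivial otherwise.

(b) We may assume there is a null, so $1\le n(t)\le m/t$. Take $\mu$ constant and $\kappa_t$ uniform on $[0,t]$. Monotonicity ensures the positivity condition, and

$$tU_k(t)=1\{p_k\le t\}\,f^{(k)}(t)/f^{(k)}(p_k)\in[0,1].$$

Cut $[m^{-6},1]$ into $O(mL)$ open intervals, on each of which $t$ and $n(t)$ vary by a factor at most $1+1/m$. Almost surely no p-value is an endpoint. On such an interval $(a,a')$,

$$1\{p_k\le a\}\frac{f^{(k)}(a'-)}{f^{(k)}(p_k)}\le tU_k(t)\le1\{p_k\le a'\}\min\Big\{1,\frac{f^{(k)}(a+)}{f^{(k)}(p_k)}\Big\}.$$

Summed over $k$, the means of the two brackets differ by at most $a'n(a+)-a\,n(a'-)\le3$. By Bernstein's inequality, with probability at least $1-m^{-4}$, we have $tD(t)\le C(\sqrt{t\,n(t)L}+L)$ on all the intervals. Since $tD(t)\le m$ always, the argument in (a) proves the claim for all $p_i>m^{-6}$, outside an event of probability $m^{-3}$.

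For the remaining indices, $p_in(p_i)(r_i-\mathrm{lfdr}(p_i))^2\le m(r_i+\mathrm{lfdr}(p_i))$. The sum of these bounds has mean at most $2m^{-4}$, and Markov's inequality finishes the proof. □

**Proof of Theorem 3.1.** For the upper bound, use Theorem 2.3(a) on the indices with $|Z_i|\le2\sqrt L$, noting that

$$\mathbb E\sum_i\frac{1\{|Z_i|\le2\sqrt L\}}{n(Z_i)}=4\sqrt L .$$

On the other indices, bound the squared difference by $r_i+\mathrm{lfdr}(Z_i)$. The expected sum is twice the expected number of nulls there, which is at most $2/m$. The exceptional event contributes at most $1/m$ to $m\Delta$.

For the lower bound, let $S$ be a nonempty set of indices of even size. Set $\theta_i=0$ on half of $S$, $\theta_i=1$ on the other half, and $\theta_i=T$ outside $S$. Apply (2) to

$$u_i=1\{Z_i<T/2\}\sum_k(Z_k-\tfrac12)1\{Z_k<T/2\}.$$

As $T\to\infty$, $u_i\to1\{i\in S\}Y$ in $L^2$, where $Y=\sum_{k\in S}(Z_k-\frac12)$ is centered. Also $\mathrm{lfdr}(z)\to\ell(z)=(1+e^{z-1/2})^{-1}$. Since $\ell'$ is symmetric about $1/2$, the constant $c_1=-\mathbb E\ell'(Z_i)>0$ is the same for all $i\in S$. Gaussian integration by parts gives

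$$\mathbb E\sum_{i\in S}(y_i-\ell(Z_i))Y=c_1\operatorname{Var}Y .$$

Hence $m\sup_\theta\Delta\ge c_1^2\operatorname{Var}(Y)/|S|$.

To choose $S$, let $v$ be a unit eigenvector for $\lambda=\lambda_{\max}$. Then $\Sigma\succeq\lambda vv^\top$, so $v_i^2\le1/\lambda$. We may assume that the positive entries $v_1\ge v_2\ge\cdots$ have squares summing to at least $1/2$. Let $\beta=\max_kkv_k^2$ over these entries. Splitting their sum at $k=\lambda/4$ gives

$$\tfrac12\le\tfrac14+\beta\log(4em/\lambda).$$

If the maximum is attained at some $k\ge2$, let $S$ be the first $2\lfloor k/2\rfloor$ indices. Then $\operatorname{Var}(Y)/|S|\ge\frac23\lambda\beta$. Otherwise $\lambda\beta\le1$, and we take a pair with correlation at least $-1/2$, which exists among any three coordinates. Then $\operatorname{Var}(Y)/|S|\ge\frac12\lambda\beta$. This proves the lower bound.

The last assertion follows from the lower bound, from (5), and from $\lambda^2\le\sum_{i,k}\Sigma_{ik}^2\le m\lambda$. □

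**Proof of Theorem 3.2.** First let $\gamma<\sigma^2$. Constants may depend on $(\alpha,\sigma,\gamma)$, and all error terms are uniform in $\theta$ and $\Sigma$. Use (7), and put

$$X_i=|Z_i|,\qquad t(x)=2\bar\Phi(x),\qquad b=\sqrt{2L},\qquad\delta=L^{-2/5}.$$

Then $m\,t(b)\to0$, while $m\phi(b-\delta)$ exceeds every power of $L$. Define $x_0>0$ by $t(2x_0)=(1+\alpha)/2$. Let

$$\zeta(a,x)=\frac{a-\rho x}{\sigma^2},\qquad v(a,x)=\frac{\phi_\sigma(x-a)}{\phi(x)}=\frac1\sigma\exp\Big(\frac{\rho x^2}2+\sigma^2x\zeta-\frac{\sigma^2\zeta^2}2\Big), \tag{9}$$

so that $\partial_xv=\zeta v$. If $a\sim N(\vartheta,\rho)$, Bayes' formula gives

$$\mathbb E\big[v(a,x)\chi(\zeta(a,x))\big]=e^{\vartheta x-\vartheta^2/2}\,\mathbb E\chi(\vartheta+\tau\xi),\qquad\tau^2=\rho/\sigma^2,\quad\xi\sim N(0,1). \tag{10}$$

Given $\mu$, the p-values are independent, and the density of $p_k$ at $t(x)$ is $w_k(x)=\frac12\{v(\mu_k,x)+v(-\mu_k,x)\}$. Define

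$$g=\frac1m\sum_kw_k,\qquad g_0=\frac1m\sum_{k:H_k=0}w_k .$$

Let $g_-(x)$ be the part of $g(x)$ coming from terms $v(\pm\mu_k,x)$ with $\zeta(\pm\mu_k,x)<-L^{1/3}$.

For a large $C$, (9) shows that terms with $|\zeta|>Cb$ have $|\zeta|v\le1/m$ on $[0,b]$. Hence

$$|g'|\le Cb\,(1+g)\quad\text{on }[0,b]. \tag{11}$$

By Lemma A.2, with probability $1-o(1)$ the vector $\mu$ satisfies

$$\sup_{[0,b]}|g_0-\bar\pi_0|\le L^{-3},\qquad\int_{x_0}^b\big[xg'-g+1-e^{L^{3/5}}g_-\big]_-\,dx\le L^{-3}, \tag{12}$$

where $[s]_-=\max(-s,0)$. We restrict to such $\mu$. Since $((g-1)/x)'=(xg'-g+1)/x^2$, we obtain

$$g(x')-1\ge\frac{x'}x\,(g(x)-1)-o(1),\qquad x_0\le x\le x'\le b. \tag{13}$$

Let $r_i^\mu$ be the recognizable null probabilities given $(\mu,P_m)$. By Jensen's inequality,

$$\mathrm{bFDR}\le\mathrm{RFDR}\le\mathbb E\max_{j\le R}r^\mu_{(j)}. \tag{14}$$

We show that both ends equal $\bar\pi_0\alpha+o(1)$.

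*Step 1: near-maximizers of the SL objective.* There is an event $\mathcal E$, with $\mathbb P(\mathcal E^c\mid\mu)\le2m^{-2}$, on which

$$\Big(r_i^\mu-\frac{g_0(X_i)}{g(X_i)}\Big)^2\le\frac{CL^{3/2}}{m\,g(X_i)\phi(X_i)}\quad\text{for all }i, \tag{15}$$

and, for all intervals $J\subset[x_0,b-\delta]$ of length at least $1/L$,

$$\frac{N_J}m=\int_J\{g+o(1+g)\}\,2\phi . \tag{16}$$

Here (15) is Theorem 2.3(a), applied to $Z/\sigma$ given $\mu$. For (16), apply Bernstein's inequality to the cells of a grid of mesh $L^{-2}$ and add. The two end cells are negligible, since by (11) the function $(1+g)\phi$ varies by a factor $1+o(1)$ over distances $O(1/L)$.

The threshold $p_{(R)}$ maximizes $G(s)=\frac\alpha m\#\{i:p_i\le s\}-s$. Write $p_{(R)}=t(\hat x)$, and let

$$\mathcal M=\{s\in[0,1]:G(s)\ge\max G-1/m\}.$$

We claim that on $\mathcal E$,

$$t(x)\in\mathcal M\ \text{ and }\ x\le b-2\delta\quad\Longrightarrow\quad g(x)=1/\alpha+o(1). \tag{17}$$

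Indeed $t(x)\le\alpha+1/m$, so $x\ge2x_0$. Comparing $G(t(x))$ with $G(t(x+1/L))$ and using (11) and (16) gives $\alpha g(x)\ge1-o(1)$. Comparing it with $G(t(x-1/L))$ gives $\alpha g(x)\le1+o(1)$.

*Step 2: the last rejection.* Fix $\rho<\beta_1<\beta_2<1$, and put $x_1=\beta_1b$ and $x_2=\beta_2b$. Choose $\eta_0>0$ so small that

$$(\beta_2/\beta_1)(1/\alpha-1-\eta_0)>1/\alpha-1+2\eta_0 .$$

*Case I: $g(x_1)\ge1/\alpha-\eta_0$.* By (13), $g\ge1/\alpha+\eta_0$ on $[x_2,b]$. Since $t(x_2+1)=o(t(x_2))$, (16) shows that on $\mathcal E$, for every $s<t(x_2+1)$,

$$G(t(x_2))-G(s)\ge\frac\alpha mN_{[x_2,x_2+1]}-t(x_2)>0 .$$

So $R\ge1$ and $\hat x\le x_2+1$. Now (12), (15) and (17) give $r^\mu_{(R)}=\bar\pi_0\alpha+o(1)$. The conditional bFDR is therefore $\bar\pi_0\alpha+o(1)$.

*Case II: $g(x_1)<1/\alpha-\eta_0$.* By (13) and (17), $\mathcal M\subset[0,t(x_1))$ on $\mathcal E$.

For a list $q$ of p-values, let $\mathcal A(q)$ be the set of $s$ that become the SL threshold when appended to $q$, keeping the slope $\alpha/m$. Lemma 2 of Soloff et al. (2024) states that a uniform p-value appended to any $m'-1$ fixed ones is the threshold of level-$\alpha'$ SL with probability $\alpha'/m'$. Thus $\mathcal A(p_{-i})$ has Lebesgue measure $\alpha/m$. So does $\mathcal A(p)$, by taking $m'=m+1$ and $\alpha'=\alpha(m+1)/m<1$.

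On $\mathcal E\cap\{X_i<x_1\}$ we have $\mathcal A(p_{-i})=\mathcal A(p)$. To see this, append a point, with or without deleting $p_i$. The new objective is at least $G$ on $[0,t(x_1)]$ and at most $G+\alpha/m$ everywhere. Its maximizers therefore lie in $[0,t(x_1)]$, where deleting $p_i$ has no effect.

Let $\tilde w_i(t(x))=w_i(x)1\{x\le b\}$ and $\bar w_i=\sup_{[0,b]}w_i$. By conditional independence, the conditional bFDR equals

$$\sum_{i:H_i=0}\mathbb E\Big[\int_{\mathcal A(p_{-i})}\tilde w_i\,\Big|\,\mu\Big],$$

up to a remainder whose mean is at most $m\,t(b)$. If we replace each $\mathcal A(p_{-i})$ by $\mathcal A(p)$, then (12) turns the sum into

$$m(\bar\pi_0+o(1))\big(\alpha/m+O(t(b))\big)=\bar\pi_0\alpha+o(1).$$

The replacement costs at most

$$\frac\alpha m\sum_{i:H_i=0}\bar w_i\big\{\mathbb P(X_i\ge x_1\mid\mu)+2m^{-2}\big\}. \tag{18}$$

We have $\bar w_i\le\sigma^{-1}+\frac12\sum_{a=\pm\mu_i}\int_0^b|\zeta(a,x)|v(a,x)\,dx$. For a null, (10) then gives $\mathbb E\bar w_i\le Cb$. Moreover $X_i\le\rho b+\sigma^2|\zeta(a,x)|+\sigma|W_i|$ for $a=\pm\mu_i$ and $0\le x\le b$. Applying (10) again,

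$$\mathbb E\,\bar w_i1\{X_i\ge x_1\}\le\frac{t(x_1)}\sigma+b\,\mathbb E\big[|\tau\xi|\,1\{\sigma^2|\tau\xi|+\sigma|W_i|\ge(\beta_1-\rho)b\}\big]=o(1).$$

So (18) has mean $o(1)$. Together, the two cases prove $\mathrm{bFDR}=\bar\pi_0\alpha+o(1)$.

*Step 3: monotonicity near the Bonferroni scale.* Let $J=[b-2\delta,b]$. We show that

$$r_i^\mu\le r_k^\mu+o_P(1)\quad\text{uniformly over pairs with }X_i>X_k\text{ in }J. \tag{19}$$

If $\sup_Jg\ge e^{\sqrt L}$, then (11) gives $\inf_Jg\ge e^{\sqrt L/2}$. By (15), $r_i^\mu=o(1)$ throughout $J$ on $\mathcal E$.

Suppose instead that $\sup_Jg<e^{\sqrt L}$. Call an index $i$ with $X_i\in J$ *atypical* if either

- $\zeta(|\mu_i|,X_i)<-L^{1/3}$, or
- $i$ is null and $\zeta(|\mu_i|,X_i)>L^{1/3}$.

By (11) and (12), the conditional expected number of the first kind is at most

$$m\int_Jg_-\,2\phi\le e^{CL^{1/10}}\cdot e^{-L^{3/5}}\cdot CLe^{\sqrt L}=o(1).$$

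For a null, $(\mu_i-\rho Z_i)/\sigma^2$ is $N(0,\tau^2)$ and independent of $Z_i$. So the unconditional expected number of the second kind is at most $m\,t(b-2\delta)\,\mathbb P(|\tau\xi|>L^{1/3})=o(1)$.

Now condition on $(\mu,P_m)$, and fix two observed positions $x>x'$ in $J$. Exchanging their occupants is a bijection from assignments with a null at $x$ and a non-null at $x'$ to assignments with the reverse pattern. If the null $i$ and the non-null $k$ are not atypical, then $|\mu_i|-|\mu_k|\le3L^{1/3}$.

The conditional density of $X_k$ is proportional to $e^{-x^2/(2\sigma^2)}\cosh(|\mu_k|x/\sigma^2)$, and

$$0\le\partial_a\partial_x\log\cosh(ax/\sigma^2)\le2/\sigma^2\qquad(a,x\ge0).$$

The exchange therefore multiplies the likelihood by at least $\exp(-12\delta L^{1/3}/\sigma^2)=1-o(1)$. So the null probability at $x$ exceeds that at $x'$ by at most

$$o(1)+\mathbb P(\text{some index is atypical}\mid\mu,P_m).$$

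This bound does not depend on the pair, and (19) follows.

*Step 4: no earlier rejection is worse.* Indices with $X_i>b$ are negligible, since $\mathbb E\sum_ir_i^\mu1\{X_i>b\}\le m\,t(b)$. If $\hat x>b-2\delta$, then (19) bounds every remaining rejected $r_i^\mu$ by $r^\mu_{(R)}+o_P(1)$.

If $\hat x\le b-2\delta$, then on $\mathcal E$, (13) and (17) give $g\ge1/\alpha-o(1)$ on $[\hat x,b]$. By (12), (15) and (17),

$$r_i^\mu\le\bar\pi_0\alpha+o(1)=r^\mu_{(R)}+o(1)\quad\text{for all }X_i\in[\hat x,b-\delta].$$

By (16), some observation lies in $[b-2\delta,b-\delta]$. Comparing with it through (19) extends the bound to $(b-\delta,b]$.

In both cases $\max_{j\le R}r^\mu_{(j)}\le r^\mu_{(R)}+o_P(1)$ on $\{R\ge1\}$. The right side of (14) is thus $\mathrm{bFDR}+o(1)$, which proves the first assertion.

*Step 5: the converse.* Let $\gamma>\sigma^2$ and $\theta=0$. Split the indices into $K=\lceil2m^{1-\gamma}\rceil$ independent blocks of nearly equal size, with correlation $\rho$ inside each block. For large $m$ this matrix lies in $\mathcal C_m$. On block $l$, the coordinates of $\mu$ equal $\sqrt\rho\,\xi_l$, where the $\xi_l$ are independent standard normals. With probability $1-o(1)$, all $|\xi_l|\le s:=\sqrt{2\log K}$.

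Let $\tilde g(x)$ be the average, weighted by block size, of

$$v(\sqrt\rho\,\xi_l,x)\,1\{|\xi_l|\le s\}=\frac1\sigma\exp\Big(\frac{\xi_l^2}2-\frac{(\xi_l-\sqrt\rho\,x)^2}{2\sigma^2}\Big)1\{|\xi_l|\le s\}.$$

Then $\mathbb E\tilde g\le1$, and

$$\mathbb E\sup_x(\tilde g-\mathbb E\tilde g)^2\le\int_{\mathbb R}(\operatorname{Var}\tilde g+\operatorname{Var}\tilde g')\le\frac CK\,\mathbb E\big[e^{\xi^2}1\{|\xi|\le s\}\big]\le\frac Cs .$$

When all $|\xi_l|\le s$, we have $g(x)=\frac12\{\tilde g(x)+\tilde g(-x)\}$. Hence $\sup g\le1+o_P(1)$.

Since $1-\gamma<\rho$, we have $s\le(1-c)\sqrt\rho\,b$. Given $Z_i=z$, the corresponding $\xi_l$ is $N(\sqrt\rho\,z,\sigma^2)$. So the expected number of $X_i\ge b-1$ in blocks with $|\xi_l|\le s$ is at most $m\,t(b-1)\,m^{-c}=o(1)$.

Outside an event of vanishing probability, a rejection therefore requires $p_{(k)}\le\alpha k/m$ for some $k\ge m\,t(b-1)$. Given any $\mu$ with $\sup g\le(1+1/\alpha)/2$, Chernoff's bound gives the $k$th such event probability at most $e^{-ck}$. Since $m\,t(b-1)\to\infty$, we conclude that $\mathrm{RFDR}=\mathbb P(R\ge1)\to0$. □

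### A.1 Technical lemmas

**Lemma A.1.** *In (7), let $\Lambda'=\lambda_{\max}/\rho$, and let $Y_k$ be a bounded function of $(\mu_k,W_k)$. Then $\operatorname{Var}\sum_kY_k\le\Lambda'\sum_k\operatorname{Var}Y_k$. If $0\le Y_k\le M$, then for every $s>0$,*

$$\mathbb P\Big(\Big|\sum_k(Y_k-\mathbb EY_k)\Big|>\Big(2\Lambda'Ms\sum_k\mathbb EY_k\Big)^{1/2}+\Lambda'Ms\Big)\le2e^{-s}.$$

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris (2015) states the following. If the covariance of jointly Gaussian blocks $G_k$ is at most $\Lambda'$ times its block diagonal, then $\mathbb E\prod_k\varphi_k(G_k)\le\prod_k\|\varphi_k(G_k)\|_{\Lambda'}$ for nonnegative $\varphi_k$. This applies to $G_k=(\mu_k,W_k)$ and gives

$$\log\mathbb E\,e^{z\sum_k(Y_k-\mathbb EY_k)}\le\frac1{\Lambda'}\sum_k\log\mathbb E\,e^{\Lambda'z(Y_k-\mathbb EY_k)}.$$

Expanding at $z=0$ gives the variance bound. Bernstein's bound on each term, followed by Chernoff's method, gives the tail bound. □

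**Lemma A.2.** *If $\gamma<\sigma^2$, then (12) holds with probability $1-o(1)$, uniformly over $\theta$ and $\Sigma\in\mathcal C_m$.*

*Proof.* Choose $\epsilon>0$ with $\gamma+\rho+4\epsilon<1$. By (9),

$$v\le\sigma^{-1}m^{\rho+2\epsilon}e^{-\sigma^2\zeta^2/2}\qquad\text{when }0\le x\le b\text{ and }\zeta\le\epsilon b. \tag{20}$$

Since $v(a,0)\le1/\sigma$, Lemma A.1 gives $\mathbb E|g_0(0)-\bar\pi_0|\le m^{-c}$. For $x\in[0,b]$, the derivative $g_0'(x)$ is $\frac1{2m}$ times a sum of terms $\zeta v$, and it has mean zero by (10). Split the terms according to whether $\zeta\le\epsilon b$.

- By (10), (20) and Lemma A.1, the part with $\zeta\le\epsilon b$ has variance at most $Cm^{\gamma+\rho+2\epsilon-1}$.
- By (10), the other part has mean absolute value at most $\mathbb E|\tau\xi|1\{\tau\xi>\epsilon b\}\le m^{-c}$.

Thus $\mathbb E|g_0'(x)|\le m^{-c}$. Integrating over $[0,b]$ and using Markov's inequality proves the first part of (12).

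For the second part, fix $x\in[x_0,b]$ and let

$$\chi(\zeta)=x\zeta-1-e^{L^{3/5}}1\{\zeta<-L^{1/3}\}.$$

This function is increasing, and for large $m$ it is positive when $\zeta>\epsilon b$. Therefore

$$xg'-g-e^{L^{3/5}}g_-\ \ge\ Y:=\frac1{2m}\sum_k\sum_{a=\pm\mu_k}v\,\chi(\zeta)\,1\{\zeta\le\epsilon b\}.$$

Let $A>0$ be the expectation of the same sum with $|\chi|$ in place of $\chi$. By (20), each term is bounded in absolute value by $m^{\rho+3\epsilon}$. Lemma A.1 then gives $\operatorname{Var}Y\le\eta^2A$, where $\eta=m^{-\epsilon/2}$.

We claim that

$$\mathbb EY-\eta A\ge-1-e^{-cL^{2/3}}. \tag{21}$$

By (10), it suffices to prove this lower bound for $e^{\vartheta x-\vartheta^2/2}F(\vartheta)$ for every real $\vartheta$, where

$$F(\vartheta)=\mathbb E\big[(\chi-\eta|\chi|)(\zeta)\,1\{\zeta\le\epsilon b\}\big],\qquad\zeta\sim N(\vartheta,\tau^2).$$

There are three ranges of $\vartheta$.

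- If $\vartheta<-L^{1/3}/2$, the absolute value of the product is at most $Ce^{-\vartheta^2/2}(b|\vartheta|+e^{L^{3/5}})\le1$.
- If $-L^{1/3}/2\le\vartheta\le\epsilon b/2$, Gaussian tail bounds give $F(\vartheta)\ge\vartheta x-1-\epsilon_m$, with $\epsilon_m=e^{-cL^{2/3}}$. The bound follows from $e^z(z-1-\epsilon_m)\ge-e^{\epsilon_m}$, which holds for all real $z$.
- If $\vartheta>\epsilon b/2$, then $F(\vartheta)>0$. Indeed $F(\epsilon b/2)>0$ by the previous case, $\chi-\eta|\chi|$ is increasing, and the law of $\zeta$ given $\zeta\le\epsilon b$ is stochastically increasing in $\vartheta$.

This proves (21). Finally, $(|z|-\eta A)_+\le z^2/(4\eta A)$, so

$$\mathbb E[Y+1]_-\le e^{-cL^{2/3}}+\frac{\operatorname{Var}Y}{4\eta A}\le e^{-cL^{2/3}}+\frac\eta4 .$$

Integrating over $[x_0,b]$ and using Markov's inequality proves the second part of (12). □
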